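# The Breakdown Time of Joint Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—BestOMKL is a random feature-based online multi-kernel algorithm. It trains its kernel functions by gradient descent with step size $\eta_l$, and their combination weights by exponentiated gradient with step size $\eta_g$. We ask for how many rounds this joint training stays safe when some function in the model fits the data with cumulative square loss at most $V$. The answer is of order $1/(\eta_g^2(V+1/\eta_l))$. For shorter horizons $T$, the worst-case regret is $\Theta(1/\eta_l+\eta_lV+\eta_g^2TV^2)$. For longer ones it is $\Theta(T)$, even on noiseless data. In particular, the recommended tuning has linear regret, and the condition in the existing guarantee cannot be removed. For noiseless targets of norm at most $\mu$ from one of the $n$ kernels, we locate the transition exactly, at $\mu^2=2\eta_l/(n\eta_g)$, and determine the worst-case loss below it, including the leading constant.**

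***Index Terms*—Multiple kernel learning, online learning, random features, biconvex optimization, regret lower bounds.**

## I. INTRODUCTION

Learning a nonlinear function from a data stream calls for a method whose cost per sample does not grow with time. Random features [2] give kernel methods this property, and a dictionary of kernels spares the user from choosing one in advance. Together they form the random feature-based online multi-kernel learning (RF-OMKL) framework.

In this framework, Raker [3] trains every kernel separately and competes with the best single kernel. Hong and Chae [1] introduced BestOMKL in order to compete with the best combination of kernels. It updates the kernel functions and their weights together, along the gradients of one biconvex loss. Its $\mathcal O(\sqrt T)$ regret bound rests on a condition on the iterates, which was checked numerically but not proved.

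One might expect that condition to hold at least when the model describes the data well. With frozen weights, BestOMKL is gradient descent for linear regression, whose total loss on noiseless data is $\mathcal O(1/\eta_l)$ however long the stream is [4]. We study how long this behavior survives once the weights move.

**Our contributions:** For the square loss, we prove the following.

- We give matching upper and lower bounds on the worst-case regret in terms of both step sizes, the horizon and the noise (Theorem 1). They hold outside a constant-factor window around an explicit breakdown time. The upper bounds need no condition on the iterates.
- For $\eta_l=T^{-1/2}$, the regret on noiseless data jumps from $\Theta(\sqrt T)$ to $\Theta(T)$ when $\eta_g$ passes the order $T^{-3/4}$. On arbitrary data, it is $\mathcal O(\sqrt T)$ if and only if $\eta_g=\mathcal O(T^{-5/4})$.
- For noiseless single-kernel targets, we find the exact critical norm and the exact asymptotic loss (Theorem 2).

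Section II sets up the problem and Section III reviews the closest results. Section IV presents the construction and the theorems, and Section V applies them to the usual tuning. Section VI concludes.

*Notations:* Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the number of kernels $n$ and of features $s$. Within one round we drop the time index and mark updated values by $+$. We abbreviate
$$a=\eta_l,\qquad b=\eta_g,\qquad \rho=b/a .$$

## II. PROBLEM STATEMENT

There are $n\ge2$ kernels, each with $s=2m\ge4$ random features
$$\mathbf z_i(\mathbf x)=m^{-1/2}[\sin \mathbf v_{i,1}^\top\mathbf x,\dots,\sin \mathbf v_{i,m}^\top\mathbf x,\cos \mathbf v_{i,1}^\top\mathbf x,\dots,\cos \mathbf v_{i,m}^\top\mathbf x]^\top ,\tag{1}$$
where $\mathbf x\in\mathbb R^d$. Thus $\|\mathbf z_i(\mathbf x)\|=1$. The frequencies $\mathbf v_{i,k}$ are independent and have densities, as for any Gaussian dictionary. They are drawn once, and all our statements hold for almost every draw.

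BestOMKL starts from $\mathbf w_{1,i}=\mathbf 0$ and $q_{1,i}=1/n$. In round $t$ it computes
$$f_{t,i}=\mathbf w_{t,i}^\top\mathbf z_i(\mathbf x_t),\qquad \hat y_t=\sum_i q_{t,i}f_{t,i},\qquad e_t=y_t-\hat y_t .$$
For the loss $e_t^2$, its group-OGD and gradient-Exp updates, indexed as in [1, Appendix A], are
$$\mathbf w_{t+1,i}=\mathbf w_{t,i}+2ae_tq_{t,i}\mathbf z_i(\mathbf x_t),\qquad q_{t+1,i}\propto q_{t,i}\exp(2be_tf_{t,i}).\tag{2}$$
The second is the exponentiated gradient rule [5].

The comparators are the convex combinations of kernel functions of norm at most one:
$$f_{\mathbf u}(\mathbf x)=\sum_i\mathbf u_i^\top\mathbf z_i(\mathbf x),\qquad \sum_i\|\mathbf u_i\|\le1 .$$
We call $\nu_t=y_t-f_{\mathbf u}(\mathbf x_t)$ the *noise*. For $0\le V\le T$, define
$$\mathcal R_T(V)=\sup\Big\{\sum_{t=1}^T(e_t^2-\nu_t^2)\;:\;|y_t|\le1\text{ for all }t,\ \sum_{t=1}^T\nu_t^2\le V\Big\},\tag{3}$$
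where the supremum runs over streams and comparators. The case $V=0$ is that of noiseless data. Since the zero function has loss at most $T$, the case $V=T$ is the unrestricted worst case.

With $r_t=f_{\mathbf u}(\mathbf x_t)-\hat y_t$, the noise and the regret of one round are
$$\nu=e-r,\qquad e^2-\nu^2=2er-r^2 .\tag{4}$$

## III. LIMITATION OF THE EXISTING ANALYSES

For bounded gradients and a bounded comparator $(\mathbf q_\star,\mathbf w_\star)$, the bound of [1, Theorem 1] has the form
$$\mathcal O\Big(\frac1{\eta_l}+\eta_lT+\frac{\log n}{\eta_g}+\eta_gT\Big)+\sum_{t=1}^T\zeta_t .\tag{5}$$
Here $\zeta_t$ measures the effect of evaluating the $\mathbf w$-gradient at $\mathbf q_t$ instead of $\mathbf q_\star$. Sublinear regret is obtained by assuming $\sum_t\zeta_t=\mathcal O(\sqrt T)$. Unconditional guarantees are known for convex formulations of online multi-kernel learning [6], [7], but those methods use different updates.

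The closest general results concern gradient descent on reparameterized convex losses. It has sublinear regret when it approximates mirror descent [8], and in fact regret $\mathcal O(\sqrt T)$ [9]. This equivalence can fail for non-commuting parameterizations [10], including some in which a group of coordinates shares a scalar factor [11]. Barakat *et al.* [9] construct a reparameterization on which adversarial linear losses force regret $\Omega(T)$. Soleymani *et al.* [12] turn nonzero circulation along a closed loop into linear regret against action-dependent deviations. We borrow the idea of driving a learner around a loop from this line of work.

In those lower bounds the adversary chooses the loss gradients. In regression the gradient is tied to the residual, and on noiseless data every label must come from one fixed function. Moreover, those results give no matching rates in terms of the noise and two step sizes. They leave the following question open: *for how many rounds can the weights and the kernel functions be trained jointly, on data that the model fits, before the regret becomes linear?*

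## IV. MAIN RESULTS

Let $N_i=\|\mathbf w_i\|^2/2$ and $N=\sum_iN_i$. We use three consequences of (2):
$$N_i^+-N_i=2aeq_if_i+2a^2e^2q_i^2,\tag{6}$$
$$q_i^+-q_i=2beq_i(f_i-\hat y)+\xi_i,\qquad|\xi_i|\le4b^2e^2N,\tag{7}$$
$$q_i^+\le q_i\exp\big(2be(f_i-\hat y)\big).\tag{8}$$
Identity (6) is immediate, and (8) is Jensen's inequality for the normalizer. For (7), let $q_i(\lambda)\propto q_i\exp(\lambda f_i)$, and let $\bar f$ and $v$ be the mean and variance of $(f_j)$ under $\mathbf q(\lambda)$. Then $q_i''=q_i((f_i-\bar f)^2-v)$, so $|q_i''|\le v\le2N$. Now apply Taylor's theorem with $\lambda=2be$.

### A. The Proposed Data Streams

Throughout, $a\le1/4$. Let $\mathbb T$ be the torus of all vectors of the form (1) with arbitrary angles. An *ideal stream* may present any features $(\mathbf z_1,\dots,\mathbf z_n)\in\mathbb T^n$ in each round.

Almost surely, the first coordinates of the frequencies are rationally independent. By Kronecker's theorem, the actual feature tuples are then dense in $\mathbb T^n$. Given an ideal stream, approximate its features by actual ones, keeping $\mathbf u$ and every $\nu_t$ fixed. The comparator's loss is unchanged, and the learner's loss depends continuously on the features. The labels stay in $[-1,1]$ if $\sum_i\|\mathbf u_i\|+|\nu_t|\le1$, which holds in all our constructions. Hence **it suffices to prove lower bounds for ideal streams**. We may also stop a construction early and pad it with noiseless rounds, whose regret is nonnegative.

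Put
$$\mathbf z_0=m^{-1/2}[0,\dots,0,1,\dots,1]^\top\in\mathbb T,\qquad p_i=\mathbf z_0^\top\mathbf w_i,\qquad\gamma=\frac1{4\sqrt m}.$$

*Lemma 1:* Let $|\alpha_i|\le\gamma$. There is $\mathbf z_i\in\mathbb T$ with $\mathbf z_0^\top\mathbf z_i=\alpha_i$ and $\mathbf w_i^\top\mathbf z_i=f_i$ in each of the following cases:

(a) $f_i=\alpha_ip_i$;

(b) $|p_i|\le\|\mathbf w_i\|/2$ and $|f_i|\le\gamma\|\mathbf w_i\|$.

*Proof:* See Appendix A. ∎

Our comparators have the form $\mathbf u_i=\mu_i\mathbf z_0$. We specify a round by choosing $e$ and pairs $(\alpha_i,f_i)$ allowed by Lemma 1, and setting $y=\hat y+e$. Then
$$r=\sum_i\mu_i\alpha_i-\hat y,\qquad p_i^+=p_i+2aeq_i\alpha_i .$$

The basic *block* has four steps: advance $p_k$, raise $q_k$, bring $p_k$ back, and lower $q_k$. The other kernels gain more norm in the first step than they lose in the third, because their weights are smaller by then. To quantify this, fix $\mu,\omega\in(0,1]$ and set
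$$\alpha=\frac{\gamma\omega}2,\quad c_1=\frac{\mu\alpha}{128n^2},\quad c_2=\frac{c_1}{4n},\quad \theta(W)=\min\Big\{1,\frac{\gamma\rho W^2}{128n}\Big\}.\tag{9}$$

*Lemma 2:* Let $b>0$, $\mu_k=\mu$, $W\ge\omega$, $\theta=\theta(W)$, $0<e\le c_2$ and $0\le r\le c_2\theta$. Suppose that $\mathbf q$ is uniform, and that $\|\mathbf w_i\|\ge7W/8$ and $|p_i|\le W/8$ for all $i$. Then there is a block of at most $W/(16nae)$ rounds, all with these values of $e$ and $r$, with the following properties. It restores $\mathbf q$ and every $p_i$, moves every $\mathbf w_i$ by at most $W/(8n)$, and changes $N_i$ by at least
$$c_1W\theta\,\mathbf 1\{i\ne k\}-W(r+e\theta).\tag{10}$$

*Proof:* See Appendix B. ∎

Call a state *$W$-ready* if $\mathbf q$ is uniform, and $\|\mathbf w_i\|\ge W$ and $|p_i|\le W/8$ for all $i$. Suppose all $\mu_i$ equal $\mu$. From a $W$-ready state, the movement bound lets us run the blocks $k=1,\dots,n$ in turn. We call this a *cycle*. By (10), it raises every $N_i$ by at least $(c_1-2nc_2)W\theta=c_1W\theta/2$. Thus a cycle lasts at most $W/(16ae)$ rounds and ends in a state that is both $W$-ready and $W'$-ready, where
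$$W'^2=W^2+c_1W\theta(W)\le2W^2 .\tag{11}$$

Informally, noiseless cycles sustain a residual $e\asymp\rho W^2$, which grows at the rate $\dot e\asymp be^2$. This equation blows up in finite time, and that is the source of the threshold below.

### B. Regret Analysis

**Theorem 1:** There are constants $0<c_0\le1<C_0$, depending only on $n$ and $s$, with the following property. Let $1/T\le\eta_l\le1/4$, $\eta_g\ge0$ and $0\le V\le T$, and put
$$\tau=\eta_g^2\,T\,(V+1/\eta_l).$$
Then
$$\mathcal R_T(V)\asymp\begin{cases}\dfrac1{\eta_l}+\eta_lV+\eta_g^2TV^2,&\tau\le c_0,\\[2mm] T,&\tau\ge C_0.\end{cases}$$

*Proof:* Combine the next two lemmas, which are proved in Appendices C and D.

*Lemma 3:* We always have $\mathcal R_T(V)\le2T$. If $\tau\le c_0$, then $\mathcal R_T(V)\lesssim1/a+aV+b^2TV^2$.

*Lemma 4:* (i) We always have $\mathcal R_T(V)\gtrsim1/a+aV$. (ii) If $\tau\ge C_0$, then $\mathcal R_T(V)\gtrsim T$. (iii) If $\tau\le1$, then $\mathcal R_T(V)\gtrsim b^2TV^2$. ∎

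The target in Lemma 4(ii) involves every kernel. Targets from a single kernel behave differently, and for them we obtain exact constants. Let $\mathcal S_T(\mu)$ be the supremum of $\sum_te_t^2$ over all streams with $y_t=\mathbf u_1^\top\mathbf z_1(\mathbf x_t)$ and $\|\mathbf u_1\|\le\mu$.

**Theorem 2:** Fix $\mu\in(0,1]$. Let $\eta_l$ and $\eta_g$ be fixed positive multiples of $T^{-1/2}$, and put
$$h=\frac1n-\frac{\eta_g\mu^2}{2\eta_l}.$$
As $T\to\infty$,
$$\mathcal S_T(\mu)=\begin{cases}\dfrac{1+o(1)}{2\eta_g}\log\dfrac1h,&h>0,\\[2mm]\Theta(T),&h<0.\end{cases}$$

*Proof:* See Appendix E. ∎

## V. CONSEQUENCES FOR THE USUAL TUNING

*1) Arbitrary data:* For $V=T$ the window $c_0<\tau<C_0$ can be closed, and
$$\mathcal R_T(T)\asymp\min\{T,\ 1/\eta_l+\eta_lT+\eta_g^2T^3\}.\tag{12}$$
Indeed, inside the window $c_0/2<b^2T^2<C_0$. Let $V'=c_0T/(2C_0)$. If $1/a\ge V'$, Lemma 4(i) gives regret $\gtrsim T$. Otherwise Lemma 4(iii) applies with budget $V'$ and gives the same.

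Thus the regret is $\mathcal O(\sqrt T)$ exactly when $\eta_l\asymp T^{-1/2}$ and $\eta_g\lesssim T^{-5/4}$. For a fixed dictionary, no positive $\eta_g$ improves on the worst-case order attained by frozen weights.

*2) Noiseless data:* For $\eta_l=T^{-1/2}$ and $V=0$, we have $\tau=\eta_g^2T^{3/2}$. Multiplying $\eta_g$ by a constant near $T^{-3/4}$ therefore changes the regret from $\Theta(\sqrt T)$ to $\Theta(T)$.

The tuning $\eta_l=\eta_g=T^{-1/2}$ of [1] has $\tau=\sqrt T$ and lies on the linear side. On the stream of Lemma 4(ii) for this tuning, the parameter $W$ stays bounded. Hence so do the $f_{t,i}$ and both gradients, while the losses are at most one. The target is represented by uniform $\mathbf q_\star$ and $\mathbf w_{\star,i}=\mathbf z_0/n$. So (5) applies to this run and forces $\sum_t\zeta_t=\Omega(T)$. All weight ratios stay below $3$, so the failure occurs without any weight collapsing.

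*3) Single-kernel data:* With the same tuning, Theorem 2 gives the critical norm $\sqrt{2/n}$. Enlarging the dictionary therefore shrinks the ball of single-kernel targets that are guaranteed to be learned.

## VI. CONCLUSIONS

In the worst case, BestOMKL breaks down after a number of rounds of order $1/(\eta_g^2(V+1/\eta_l))$. We determined its regret on both sides of this time, and its exact asymptotic loss on noiseless single-kernel targets.

The results concern the unregularized square loss. The hard streams depend on the drawn features, and their inputs range over $\mathbb R^d$. They do not contradict the experiments of [1], which use real data and a regularized loss. Regularized losses, a prescribed bounded input domain, and the sharp dependence of Theorem 1 on $n$ and $s$ remain open.

## APPENDIX A: PROOF OF LEMMA 1

Drop the index $i$ and let $S=\{\mathbf z\in\mathbb T:\mathbf z_0^\top\mathbf z=\alpha\}$. The cosines of the points of $S$ form the convex set $P=\{\mathbf c\in[-1,1]^m:\sum_kc_k=m\alpha\}$. So $S$ is a union of continuous images of $P$, one for each sign pattern of the sines. Since $m\ge2$, for each $k$ the set $P$ contains a point with $|c_k|=1$. Two patterns that differ in one sign therefore have intersecting images, and $S$ is connected. Consequently, $\mathbf z\mapsto\mathbf w^\top\mathbf z$ has the same range on $S$ as on its convex hull.

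The hull contains every $\mathbf v$ with $\mathbf z_0^\top\mathbf v=\alpha$ whose $m$ sine–cosine pairs have norm at most $m^{-1/2}=4\gamma$. To see this, fix the cosines and average over the signs of the sines. In particular, it contains $\alpha\mathbf z_0+\mathbf v'$ whenever $\mathbf v'\perp\mathbf z_0$ and $\|\mathbf v'\|\le2\gamma$. So $f$ is attained whenever
$$|f-\alpha p|\le2\gamma\sqrt{\|\mathbf w\|^2-p^2}.$$
This is trivial in case (a). In case (b), the left side is at most $\frac32\gamma\|\mathbf w\|$ and the right side is at least $\sqrt3\gamma\|\mathbf w\|$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $J=\lceil W/(128nae)\rceil$, $\ell=2aeJ$ and $F=\theta/(\rho\ell)$. Since $2ae\le c_2\le W/(64n)$, we have
$$\frac W{64n}\le\ell\le\frac W{32n},\qquad F\le\frac{\gamma W}2 .$$
Each step below lasts $J$ rounds, and $\alpha_j=0$ for all $j\ne k$.

| Step | $\alpha_k$ | $f_k+r$ | $f_j+r$ for $j\neq k$ |
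|---|---|---|---|
| 1 | $\alpha$ | $\mu\alpha_k$ | $\mu\alpha_k$ |
| 2 | $0$ | $(1-q_k)F$ | $-q_kF$ |
| 3 | $-\alpha/(nq_k)$ | $\mu\alpha_k$ | $\mu\alpha_k$ |
| 4 | $0$ | $-(1-q_k)F$ | $q_kF$ |

In every round $\hat y=\mu\alpha_k-r$, as required. The weights $q_j$ with $j\ne k$ remain equal to each other. The log-ratio $\vartheta=\log(q_k/q_j)$ is constant in Steps 1 and 3. It rises by $2beF=\theta/J$ per round in Step 2 and falls at the same rate in Step 4. The coordinate $p_k$ gains $\ell\alpha/n$ in Step 1 and loses it in Step 3. Hence $\mathbf q$ and all $p_i$ are restored.

Each $\mathbf w_i$ travels at most $4\ell\le W/(8n)$, so $\|\mathbf w_i\|\ge3W/4$ and $|p_i|\le W/4$ throughout. Also $|\alpha_k|\le\alpha$ and $|f_i|\le\gamma W/2+r\le3\gamma W/4$. Lemma 1(b) therefore allows every round.

By (6), $N_i$ changes by at least $2ae\sum_tq_{t,i}f_{t,i}$. Write $f_i=-r+(f_i+r)$. The first part contributes at least $-4\ell r\ge-Wr$. In Steps 1 and 3, the second part contributes $0$ in total for $i=k$. For $i\ne k$ it contributes
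$$\frac{\ell\mu\alpha}n\big(1-\exp(-\theta)\big)\ge\frac{\ell\mu\alpha\theta}{2n}\ge c_1W\theta .$$

In Steps 2 and 4, we have $q_i(f_i+r)=\pm F\varphi_i(\vartheta)$, where $\varphi_k=q_k(1-q_k)$ and $\varphi_j=-\varphi_k/(n-1)$ are $1$-Lipschitz in $\vartheta$. Step 2 visits $\vartheta=0,\theta/J,\dots,(J-1)\theta/J$, and Step 4 visits $\vartheta=\theta,\dots,\theta/J$. All but two terms cancel, leaving
$$2aeF\big(\varphi_i(0)-\varphi_i(\theta)\big)\ge-We\theta .$$
Adding the contributions gives (10). ∎

## APPENDIX C: PROOF OF LEMMA 3

Let $\Lambda=V+1/a$ and
$$L_t=\sum_{k\le t}e_k^2,\quad D_t=\sum_{k\le t}r_k^2,\quad\beta_t=b\sqrt{TL_t},\quad\delta_t=\max_{k\le t,\,i}|nq_{k,i}-1|.$$
Write $N(t)$ for the value of $N$ in round $t$, and let $M_t=\max_{k\le t}N(k)$.

Summing (6) and using $e\hat y=ey-e^2$ gives
$$0\le N(t+1)\le2a\big(\sqrt{TL_t}-(1-a)L_t\big).\tag{13}$$
Hence $L_t\le2T$, which proves the first claim. It also follows that $\sum_{k\le t}|e_k\hat y_k|\le\sqrt{TL_t}+L_t\le3\sqrt{TL_t}$.

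*The norms control the weights.* By (6) and (7), the one-round increment of $q_i-\rho(N_i-N/n)$ equals
$$-2be\hat y\,(q_i-1/n)-2abe^2\big(q_i^2-\|\mathbf q\|^2/n\big)+\xi_i .$$
Summing over rounds, we get
$$\frac{\delta_{t+1}}n\le\rho M_{t+1}+6\beta_t\frac{\delta_{t+1}}n+2abL_t+4abL_t\,\rho M_{t+1}.$$
Suppose $\beta_t\le1/(32n)$. Then $6\beta_t\le1/2$ and $4abL_t\le\sqrt2\beta_t\le1$, so
$$\delta_{t+1}\le4nb\,(M_{t+1}/a+aL_t).\tag{14}$$

*The weights control the norms.* As in [4], we use a squared distance, here $E=\frac12\sum_i\|\mathbf w_i-n\mathbf u_i\|^2$. By (2),
$$E^+-E=-2aer-2ae\sum_i(nq_i-1)\mathbf u_i^\top\mathbf z_i+2a^2e^2\|\mathbf q\|^2 .$$
Since $E_1\le n^2/2$, for every $t$ we have
$$\frac{E_{t+1}}a+2\sum_{k\le t}e_kr_k\le\frac{n^2}{2a}+2\delta_t\sqrt{TL_t}+2aL_t.\tag{15}$$
Combining this with $N\le2E+n^2$ and the Cauchy–Schwarz inequality gives
$$M_{t+1}/a\le2n^2/a+4\delta_t\sqrt{TL_t}+4aL_t+4\sqrt{L_tD_t}.$$
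Substitute into (14) and absorb the term $16n\beta_t\delta_t\le\delta_{t+1}/2$. Whenever $\beta_t\le1/(32n)$, this yields
$$\delta_{t+1}\lesssim b\big(1/a+aL_t+\sqrt{L_tD_t}\big).\tag{16}$$

*Induction.* We claim that $L_t\le3n^2\Lambda$ for all $t\le T$ if $c_0$ is small enough. This holds for $t=0$. Assume it for some $t<T$. Then $\beta_t^2\le3n^2\tau$, so (16) applies. Since $D_t\le2L_t+2V$, we get $\delta_{t+1}\lesssim b\Lambda$, and hence $\delta_{t+1}^2T\lesssim\tau\Lambda$. By (4) and (15),
$$L_{t+1}-V\le2\sum_{k\le t+1}e_kr_k\le\frac{n^2}{2a}+\Big(4\delta_{t+1}^2T+\frac{L_{t+1}}4\Big)+\frac{L_{t+1}}2 .$$
Thus $L_{t+1}\le2n^2\Lambda+16\delta_{t+1}^2T\le3n^2\Lambda$, which proves the claim.

Finally, (4), (15) and (16) bound the regret, for a constant $C=C(n)$, by
$$C(1/a+aL_T)+C\beta_T\sqrt{L_TD_T}-D_T\le C(1/a+aL_T)+C^2\beta_T^2L_T/4 .$$
Here $aL_T\lesssim aV+1$ and $\beta_T^2L_T\lesssim b^2T\Lambda^2\le2b^2TV^2+2\tau/a$. ∎

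## APPENDIX D: PROOF OF LEMMA 4

Unless stated otherwise, all $\mu_i$ equal $\mu=n^{-2}$, and $\omega=1/(16n)$.

*Start-up.* Present the same $\mathbf z\in\mathbb T$, with $\mathbf z_0^\top\mathbf z=1/8$, to all kernels in every round. Use the noiseless label $y=1/(8n)$. The weights stay uniform, and after $t$ rounds
$$\mathbf w_i=y\big(1-(1-2a/n)^t\big)\mathbf z .\tag{17}$$
After $\lceil n/a\rceil$ rounds, $\mathbf w_i=W_0\mathbf z$ with $W_0\in[\omega,2\omega]$. This state is $W_0$-ready.

*Level rounds.* A round at level $\phi$, where $|\phi|\le c_2$, has $\alpha_i=0$ and $f_i=\phi$ for all $i$. Lemma 1(b) allows it in any $W_0$-ready state. It leaves $\mathbf q$ and the $p_i$ unchanged, and changes each $\|\mathbf w_i\|^2$ by at least $4ae\phi/n$. Its noise is $e+\phi$ and its regret is $-2e\phi-\phi^2$.

**Part (i).** The first $\lceil1/a\rceil\le T$ start-up rounds have residual at least $y(1-a)^{1/a}\ge y/4$. Hence $\mathcal R_T(V)\gtrsim1/a$.

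Next, take the comparator $0$, the same features, and $\epsilon=\sqrt{V/T}$. Alternate the labels $\epsilon$ and $-(1-2a/n)\epsilon$. The residuals are $\epsilon$ and $-\epsilon$, and each pair of rounds restores the initial state. Each pair has regret $\epsilon^2(1-(1-2a/n)^2)\ge2a\epsilon^2/n$. Hence $\mathcal R_T(V)\gtrsim aV$.

**Part (ii).** By (i) we may assume $T\ge16n/a$, so the start-up takes at most $T/8$ rounds. Follow it with $\lfloor V/12\rfloor$ level rounds with $e=\phi=c_2$. These are the only noisy rounds. They respect the budget $V$, and their total regret is at least $-c_2^2T/4$. The resulting state is $W_1$-ready, where
$$W_1^2=W_0^2+4ac_2^2\lfloor V/12\rfloor/n\gtrsim1+aV .$$

Start from $W=W_1$. While $\theta(W)<1$, run a cycle with $e=r=c_2\theta(W)$ and replace $W$ by $W'$ from (11). Such a cycle lasts at most $W/(16ac_2\theta)$ rounds, and
$$W^{-2}-W'^{-2}\ge\frac{c_1\theta}{2W^3}.$$
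Since $\theta\asymp\rho W^2$, its length is $\lesssim(W^{-2}-W'^{-2})/(a\rho^2)$. By telescoping, the total length of these cycles is
$$\lesssim\frac1{a\rho^2W_1^2}\lesssim\frac1{b^2(V+1/a)}=\frac T\tau .$$
This is at most $T/4$ if $C_0$ is large enough.

At least $T/2$ rounds remain, and now $\theta(W)=1$. Fill them with cycles that use this fixed $W$ and $e=r=c_2$, truncating the last cycle. Each of these rounds has regret $c_2^2$. The total regret is at least $c_2^2T/4$.

**Part (iii).** By (i) we may assume $b^2TV^2\ge1/(c_2a)$. Since $b^2TV\le1$, this gives $aT\ge aV\ge1/c_2$. In particular, the start-up takes at most $T/4$ rounds. Put $H=\lfloor T/4\rfloor\ge T/8$ and
$$e=c_2\sqrt{V/T},\qquad c_3=\frac{c_2\gamma}{256n^2},\qquad\phi=\frac{c_3be^2T}8,\qquad r=c_3be\phi T .$$
Then $beT\le1\le aeT$, and so $r\le\phi\le e\le c_2$. After the start-up, run three phases, all with residual $e$.

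1. Play $H$ rounds at level $\phi$. The state becomes $W$-ready with $W^2=W_0^2+4ae\phi H/n$. By (9), $r\le c_2\theta(W)$. Also $W^2\le1+aeT$, so $W\le2aeT$.
2. Run complete cycles with parameters $W,e,r$ until they have used at least $T/8$ rounds. Each lasts at most $W/(16ae)\le T/8$ rounds, so this phase uses at most $T/4$.
3. Play $H$ rounds at level $-\phi$. The state remains $W_0$-ready throughout.

At most $T$ rounds are used. Each has $|\nu|\le2e$, and $4e^2T\le V$. Phases 1 and 3 together have regret $-2H\phi^2$. Each round of Phase 2 has regret $2er-r^2\ge er=8\phi^2$. The total is at least
$$T\phi^2/2\asymp b^2e^4T^3\asymp b^2TV^2 .\qquad∎$$

## APPENDIX E: PROOF OF THEOREM 2

Here $T$ is large, and $\mathcal O(\cdot)$ may depend on all fixed parameters. The upper bounds below also hold for ideal streams. For $h<0$, the upper bound is $L_T\le2T$, from (13).

*Upper bound for $h>0$.* We compare a weight with a squared norm, in the spirit of the balancedness identities of [13]. Let
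$$G=q_1-\frac\rho2\|\mathbf w_1-\mathbf u_1\|^2 .$$
Then $G\le q_1\le1$, and initially $G\ge h$. Since $y=\mathbf u_1^\top\mathbf z_1$, the increment of $\frac\rho2\|\mathbf w_1-\mathbf u_1\|^2$ is $2beq_1(f_1-y)+2abe^2q_1^2$. Subtracting it from (7) gives
$$G^+-G=2bq_1e^2(1-aq_1)+\xi_1 .\tag{18}$$

Let $\bar L=(1+\log(1/h))/(2b)$. Suppose inductively that $L_{t-1}\le\bar L$ and that $G_k\ge h$ for all $k\le t$. By (13), $N(k)=\mathcal O(T^{1/4})$ for $k\le t$. So both $bN(k)$ and $be_k^2$ are $\mathcal O(T^{-1/4})$. Because $q_{k,1}\ge G_k\ge h$, (18) yields
$$\log(G_{k+1}/G_k)\ge2be_k^2\big(1-\mathcal O(T^{-1/4})\big).$$
Hence $G_{t+1}\ge h$ and
$$L_t\le\frac{1+\mathcal O(T^{-1/4})}{2b}\log\frac1h\le\bar L .$$
This closes the induction and proves the bound.

*Lower bounds.* Take $\mu_1=\mu$ and $\mu_j=0$ for $j\ne1$. All rounds are noiseless. Fix $0<\epsilon<\mu/16$ and a constant $B\ge1/\gamma$, both independent of $T$.

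*Stage 1: enlarging the other kernels.* Run the start-up (17), now with $y=\mu/8$, until $\mathbf w_i=W\mathbf z$ with $W\in[\epsilon,2\epsilon]$. Then apply Lemma 2 with $\omega=\epsilon$, $k=1$ and $e=r=\epsilon'$, a total of $K$ times. Each block lowers $N_1$ by at most $4\epsilon\epsilon'$ and raises every other $N_j$ by at least $c_1\epsilon\theta(\epsilon)-4\epsilon\epsilon'$.

Choose $K$ large and then $\epsilon'$ small, independently of $T$. The hypotheses of Lemma 2 then hold before every block. After $\mathcal O(\sqrt T)$ rounds, $\mathbf q$ is uniform, all $p_i$ equal $W/8$, and $\|\mathbf w_j\|\ge B$ for $j\ne1$.

*Stage 2: lowering $q_1$.* Let $g=\mu-\epsilon-p_1$, which starts in $[\mu-2\epsilon,1]$. Play
$$\alpha_1=\gamma,\quad f_1=\gamma p_1,\qquad\alpha_j=0,\quad f_j=\gamma(\mu-\epsilon)+\frac{\gamma gq_1}{1-q_1}\quad(j\ne1).$$
Then $\hat y=\gamma(\mu-\epsilon)$ and $e=\gamma\epsilon$. While $0<g\le1$ and $q_1\le1/2$, we have $0\le f_j\le2\gamma$. So the norms $\|\mathbf w_j\|$ do not decrease, and Lemma 1 allows the round.

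With $\sigma=2a\gamma^2\epsilon$, the update of $p_1$ and (8) give
$$g^+=g-\sigma q_1,\qquad q_1^+\le q_1\exp(-\rho\sigma g)\le\frac{q_1}{1+\rho\sigma g}.$$
Thus $g$ and $q_1$ decrease, and
$$(1+\rho\sigma)(q_1-q_1^+)\ge\rho\sigma q_1g\ge\frac\rho2\big(g^2-(g^+)^2\big).$$
So $(1+\rho\sigma)q_1-\rho g^2/2$ does not increase. Its initial value is at most $h+3\rho\epsilon$, and therefore
$$0<q_1\le h+3\rho\epsilon+\rho g^2/2 .\tag{19}$$

If $h<0$, choose $\epsilon$ with $3\rho\epsilon\le|h|/2$. Whenever $g>0$, (19) gives $g\ge\sqrt{|h|/\rho}>\sigma$, so $g^+>0$ as well. Stage 2 can then continue until round $T$, at a loss of $\gamma^2\epsilon^2$ per round. This proves $\mathcal S_T(\mu)=\Omega(T)$.

If $h>0$, stop Stage 2 as soon as $g\le\epsilon$ or $q_1\le h$. Until then $q_1$ shrinks by a factor $\exp(-\rho\sigma\epsilon)$ or smaller in each round, so this takes $\mathcal O(\sqrt T)$ rounds. Since $\sigma\le\epsilon$, the value $g$ stays positive. By (19), we now have $q_1\le h+4\rho\epsilon$.

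*Stage 3: letting $q_1$ recover.* Play $\alpha_i=0$ for all $i$, $f_1=0$, and $f_j=-1$ for $j\ne1$, until $q_1\ge1-\epsilon$. Here $y=0$ and $e=f_1-\hat y=1-q_1$.

Each round lowers $\|\mathbf w_j\|^2$ by at most $4a$. Since $a\bar L$ is a constant, we may choose $B$ with $B^2\ge\gamma^{-2}+4a\bar L/\epsilon^2+1$. Lemma 1 then allows $\lfloor\bar L/\epsilon^2\rfloor+1=\mathcal O(\sqrt T)$ such rounds. Each costs more than $\epsilon^2$, while the total loss cannot exceed $\bar L$. So the stage ends within this many rounds.

By (8), $\log q_1$ rises by at most $2be^2$ per round. The loss in this stage is therefore at least
$$\frac1{2b}\log\frac{1-\epsilon}{h+4\rho\epsilon}.$$
Letting $T\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

## REFERENCES

[1] S. Hong and J. Chae, "Demystifying the random feature-based online multi-kernel learning," preprint.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

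[3] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *Journal of Machine Learning Research*, vol. 20, 2019.

[4] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Transactions on Neural Networks*, vol. 7, no. 3, 1996.

[5] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, no. 1, 1997.

[6] L. Jie, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi, "OM-2: An online multi-class multi-kernel learning algorithm," in *CVPR Workshops*, 2010.

[7] A. F. T. Martins, M. A. T. Figueiredo, P. M. Q. Aguiar, N. A. Smith, and E. P. Xing, "Online multiple kernel learning for structured prediction," arXiv:1010.2770, 2010.

[8] U. Ghai, Z. Lu, and E. Hazan, "Non-convex online learning via algorithmic equivalence," in *Advances in Neural Information Processing Systems*, 2022.

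[9] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis, "Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback," arXiv:2605.26373, 2026.

[10] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," arXiv:2207.04036, 2022.

[11] J. Li, T. V. Nguyen, C. Hegde, and R. K. W. Wong, "Implicit regularization for group sparsity," arXiv:2301.12540, 2023.

[12] A. Soleymani, G. Farina, and P. Jaillet, "Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader," arXiv:2609.09466, 2026.

[13] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," in *Advances in Neural Information Processing Systems*, 2018.
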